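\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sm}{\mathsf{m}}

\title{Momentum Passes Over Spurious Local Minima:\\
A Sharp Analysis of the Heavy Ball Method on Rough Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum is often said to carry an optimizer over small local minima that stop gradient descent. The continuous time analysis of Kovachki and Stuart points the other way: for a given smooth loss and momentum factor, the heavy ball method becomes a gradient flow as the learning rate vanishes. We prove that momentum does pass over small local minima, however they are arranged. The loss is a smooth function plus an arbitrary perturbation of height $\delta$ and slope $B$. The perturbation need not be periodic or random, and no noise is injected. Only the initial position and velocity are random.

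We prove four theorems. First, for small learning rates, the heavy ball iterates follow those of the unperturbed loss except with probability of order $\sqrt{B^3\delta}$, up to logarithms. The slope may thus be large, and the bound holds in every dimension. Second, this law is sharp, already in the plane. Third, if the unperturbed loss satisfies the Polyak--{\L}ojasiewicz inequality, then with high probability the method reaches a nearly optimal loss and keeps it for all time, although gradient descent can be trapped where it starts. Fourth, when the effective mass $m$ tends to zero, the method converges to the gradient flow of the \emph{unperturbed} loss, for all admissible perturbations, if and only if $m\log(1/\delta)\to\infty$.
\end{abstract}

\section{Introduction}

\subsection{Background and Literature Review}

Polyak's heavy ball method (HB) \cite{polyak} for minimizing $\Phi:\R^d\to\R$ is
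\begin{equation}\label{eq:hb}
u_{n+1}=u_n+\lambda(u_n-u_{n-1})-h\nabla\Phi(u_n),
\end{equation}
with learning rate $h$ and constant momentum factor $\lambda$. The mechanical analogy suggests that inertia should take the iterates through shallow local minima, and this has long been given as a reason to use the method; see \cite{agr}.

Kovachki and Stuart \cite{ks} asked how \eqref{eq:hb} actually differs from gradient descent. They showed that, for fixed $\Phi$ and $\lambda$, it converges to a rescaled gradient flow as $h\to0$. They also constructed an exponentially attractive invariant manifold on which the dynamics is, to second order, the gradient flow of a slightly modified loss. Cattaneo and Shigida \cite{cs} proved that on this manifold HB is exactly gradient descent on a modified loss. Related conclusions for stochastic gradients appear in \cite{ghosh,marginal}. The modified loss of \cite{ks} retains every nondegenerate local minimum of $\Phi$. This theory therefore leaves open whether, and when, momentum gets past local minima.

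A natural setting for the question is a loss $\Phi=\Psi+W$, where $\Psi$ is smooth and $W$ is uniformly small but has a gradient which is not small. The gradient flow of such a loss can be pinned, as is well understood for periodic $W$ \cite{acj,menon}. Large time steps can release it for perturbations with suitable structure \cite{abz,kongtao}. For general $W$, the guarantees known to us use noise at every step: simulated annealing \cite{belloni}, Langevin dynamics \cite{zlc}, or stochastic gradients of a smoothed loss \cite{kly,jin}. In particular Jin, Liu, Ge and Jordan \cite{jin}, motivated by the gap between empirical and population risk, determine up to logarithms the largest $\sup|W|$ that polynomially many queries can tolerate. Their algorithm is designed for the purpose and tolerates larger perturbations than we do. Our question is what the unmodified iteration \eqref{eq:hb} does.

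The closest mathematical work is in kinetic theory. Kesten and Papanicolaou \cite{kp} describe a particle in a weak, mixing, random force field. Without randomness in the field, the velocity averaging lemmas \cite{glps,dl} allow one to pass to weak limits of the force in the Vlasov equation. For the differential equation underlying \eqref{eq:hb}, in fixed dimension, this is the source of the qualitative effect studied here. The $L^2$ lemma of DiPerna and Lions \cite{dl} gains a quarter of a derivative, which formally corresponds to an exceptional probability $B^2\sqrt\delta$. We obtain the optimal $B^{3/2}\sqrt\delta$, in discrete time and with constants independent of dimension. Champagnat and Jabin \cite{cj} also exploit oscillation of a force along trajectories, to prove well-posedness for bounded forces in $H^{3/4}$. Our forces have no uniform regularity beyond their size.

\subsection{Our Contribution}

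We study \eqref{eq:hb} from a random initial position and velocity, for perturbations with $|W|\le\delta$ and $|\nabla W|\le B$. The perturbation may be chosen with full knowledge of $\Psi$, $h$, $\lambda$ and the initial distribution.

\begin{itemize}
\item We show that HB on $\Psi+W$ stays close to HB on $\Psi$, except with probability of order $\sqrt{B^3\delta}$ up to logarithms, plus an explicit contribution from the learning rate (Theorem~\ref{thm:main}). No convexity is assumed.
\item We construct perturbations which attain this probability for $2\le B\le\delta^{-1/3+\kappa}$, for any $\kappa>0$ (Theorem~\ref{thm:sharp}). This is essentially the whole range in which $\sqrt{B^3\delta}$ is small.
\item We deduce that HB approximately minimizes $\Psi+W$ globally when $\Psi$ satisfies the Polyak--{\L}ojasiewicz inequality (Theorem~\ref{thm:global}). For quadratic $\Psi$ the dependence on every parameter is polynomial.
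\item We determine how much inertia is needed (Theorem~\ref{thm:mass}). The rescaled gradient flow limit of \cite{ks} holds with $\Psi$ in place of $\Phi$ exactly when the mass is much larger than $1/\log(1/\delta)$.
\end{itemize}

These results are consistent with \cite{ks}. If $L$ bounds the curvature of the loss, the invariant manifold belongs to the regime $hL\lesssim(1-\lambda)^2$. The effect found here occurs when $(1-\lambda)^2\ll hL\ll1$, so that $\lambda$ is close to one and the steps still resolve the loss.

Sections \ref{sec:main}--\ref{sec:mass} treat the four theorems in turn, and section \ref{sec:conc} concludes. The subsections on intuition are heuristic. Complete proofs are in the appendices.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|X\|_q=(\E|X|^q)^{1/q}$. The letters $C,c$ denote positive absolute constants unless stated otherwise. Throughout, $h\in(0,1]$ and $\lambda\in[\frac12,1)$. We put
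\[
k=\sqrt h,\qquad \gamma=\frac{1-\lambda}{k},\qquad \Omega=1+\gamma,\qquad
\eta=\frac h{1-\lambda},\qquad m=\frac{h}{(1-\lambda)^2}=\gamma^{-2}.
\]
Here $\gamma$ is the friction, $\eta$ the effective learning rate and $m$ the mass. With $p_n=(u_n-u_{n-1})/k$ and $z_n=(u_n,p_n)$, the method reads
\begin{equation}\label{eq:phase}
p_{n+1}=\lambda p_n-k\nabla\Phi(u_n),\qquad u_{n+1}=u_n+kp_{n+1}.
\end{equation}
This discretizes $\ddot u+\gamma\dot u+\nabla\Phi(u)=0$ with time step $k$.

\begin{assumption}\label{ass}
$\Phi=\Psi+W$, where $\Psi,W\in C^2(\R^d;\R)$ and
\[
|\nabla^2\Psi|\le1,\qquad |W|\le\delta,\qquad|\nabla W|\le B,\qquad|\nabla^2W|\le L.
\]
The initial state $z_0$ has a density $\rho$ on $\R^{2d}$, and $\log\rho$ is $1/\sigma$-Lipschitz.
\end{assumption}

The constant $1$ in the first bound is a choice of units. An admissible density is $\rho\propto e^{-|z-z_*|/\sigma}$. By Stirling's formula, the Gaussian density with mean $z_*$ and variance $2d\sigma^2$ per coordinate is at most $\sqrt2$ times this one, so our upper bounds also cover Gaussian initialization.

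Let $S$ be the map \eqref{eq:phase} with $\Psi$ in place of $\Phi$. We call $\bar z_n=(\bar u_n,\bar p_n)=S^nz_0$ the \emph{clean} orbit, and denote its density by $\rho_n$. Finally,
\[
\Lambda(x)=x\log^5(e+1/x).
\]

\section{Stability Under Rough Perturbations}\label{sec:main}

Subsection \ref{ss:main} states the central estimate, which is proved in Appendix A. Subsection \ref{ss:int} explains its exponents, and subsection \ref{ss:ill} contrasts it with gradient descent.

\subsection{Main Result}\label{ss:main}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds with $\sigma\Omega\le B$, and let
\[
\varepsilon=\sqrt\delta\,\Bigl(\frac1\sigma+\frac{\sqrt{dh}\,L}{B}\Bigr).
\]
Then for every $N\ge1$ and $0<r\le\sigma$, with $T=Nk$,
\begin{equation}\label{eq:main}
\P\Bigl(\max_{n\le N}|z_n-\bar z_n|>r\Bigr)\le Ce^{10\Omega T}\,\Lambda(\varepsilon)\Bigl(\frac{B}{\Omega r}\Bigr)^{3/2}.
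\end{equation}
\end{theorem}

The condition $\sigma\Omega\le B$ can always be arranged by increasing $B$ or decreasing $\sigma$. A perturbation with a single length scale has $L=B^2/\delta$, and then $\varepsilon=\sqrt\delta/\sigma+\sqrt{dhL}$. Once $h\le B^2/(d\sigma^2L^2)$, the curvature $L$ drops out. For fixed $\sigma,\gamma,T,r$ the bound is then of order $\sqrt{B^3\delta}\,\log^5(1/\delta)$. Thus the gradients seen by the method may be dominated by error at almost every step, while its trajectory is nearly unchanged.

\begin{remark}
Letting $h\to0$ with $\gamma$ fixed gives \eqref{eq:main}, with $\varepsilon=\sqrt\delta/\sigma$, for the equation $\ddot u+\gamma\dot u+\nabla\Phi(u)=0$. The bound therefore also holds, in this limit, for Nesterov's method with the same $\lambda$, which converges to the same equation.
\end{remark}

\subsection{Intuition}\label{ss:int}

The perturbation acts on the orbit only through its accumulated impulse
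\begin{equation}\label{eq:impulse}
I_n=k\sum_{j<n}\nabla W(u_j).
\end{equation}
Take $\sigma=1$ and think of $W$ as having wavelength $\ell=\delta/B$. Because the velocity is random, positions at times more than $\ell$ apart are nearly independent on the scale $\ell$. Along the clean orbit the impulse therefore grows like a random walk, and has size $B\sqrt{\ell\tau}$ after time $\tau$. This displaces the true orbit by $B\sqrt\ell\,\tau^{3/2}$, which reaches one wavelength at time $\tau_0=\delta^{1/3}/B$. At that point we restart the comparison. Successive impulses may add coherently, so the effective force is
\[
B\sqrt{\ell/\tau_0}=(B^3\delta)^{1/3}.
\]

Restarting would seem to need fresh randomness. It does not, because the Jacobian determinant of \eqref{eq:phase} equals $\lambda^d$ \emph{for every loss}. While the true orbit is near the clean one, its distribution is no more concentrated than the clean distribution. The perturbation cannot collect orbits in its wells.

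\subsection{Illustration}\label{ss:ill}

Let $\Psi(u)=\frac12|u|^2$ and $W(u)=\frac\delta d\sum_j\cos(B\sqrt d\,u^{(j)}/\delta)$, where $u^{(j)}$ are the coordinates. In the cube $|u^{(j)}|\le B/(2\sqrt d)$ the loss has about $(B^2/2\pi\delta)^d$ local minima, and gradient flow moves each coordinate by at most one period. It can therefore stall at a loss of order $B^2$, however small $\delta$ is.

No choice of learning rates repairs this in general. Suppose $|\nabla\Psi|\le1$ and $\Psi(u_0)$ has a density. Fix $K>1$ and a smooth $\chi$ which is constant on an interval of length $1-1/K$, with $\chi(t)-t$ of period $1$ and bounded by $1$. The staircase $\Phi=\delta\chi(\Psi/\delta)$ satisfies Assumption \ref{ass} with $B$ and $\delta L$ bounded as $\delta\to0$. The fractional part of $\Psi(u_0)/\delta$ becomes uniform, so $\nabla\Phi(u_0)=0$ with probability at least $1-1/K-o(1)$. On that event gradient descent never moves, whatever its learning rates. Neither does HB started from rest, so the initial velocity in Theorem \ref{thm:main} is needed.

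\section{Sharpness}\label{sec:sharp}

\subsection{Main Result}

The next theorem, proved in Appendix B, shows that the powers of both $B$ and $\delta$ in Theorem \ref{thm:main} are optimal.

\begin{theorem}\label{thm:sharp}
Let $d=2$, $\Psi(x,y)=-y/10$, $\rho\propto e^{-|z|}$ and $\gamma\in(0,1]$. For every $\kappa>0$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $2\le B\le\delta^{-1/3+\kappa}$, then there is a trigonometric polynomial $W$ with $|W|\le\delta$ and $|\nabla W|\le B$ such that
\[
\P\Bigl(|z_N-\bar z_N|>\frac1{30}\Bigr)\ge c\sqrt{B^3\delta}
\]
for all sufficiently small $h$, where $\lambda=1-\gamma k$ and $N=\lceil1/k\rceil$.
\end{theorem}

\subsection{Intuition}

A plane wave of unit slope and height $\ell$ is a family of parallel grooves. It captures the orbits whose velocity lies within an angle $\sqrt\ell$ of the grooves, and holds them against the force $-\nabla\Psi$. We superpose $K$ such waves in different directions, with signs chosen to give square root cancellation. Then $B\approx\sqrt K$ and $\delta\approx\sqrt K\ell$, while the captured fraction is $K\sqrt\ell\approx\sqrt{B^3\delta}$. The proof shows that the other $K-1$ waves do not release a captured orbit. This is the regime of non-overlapping resonances in the sense of Chirikov \cite{chirikov}.

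\section{Global Minimization}\label{sec:global}

\subsection{Main Result}

Theorem \ref{thm:main} covers a finite time. Under the usual restriction on the learning rate the energy of HB decreases, so an orbit which has descended cannot climb back. This gives a conclusion for all time, proved in Appendix C. Write $\cE(u,p)=\Psi(u)+\frac12|p|^2$.

\begin{theorem}\label{thm:global}
Suppose Assumption \ref{ass} holds and $h(1+L)\le1-\lambda$. Let $\mu\in(0,1]$, $E\ge d\sigma^2$ and $4\delta\le\Delta\le\min\{E,B^2\}$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] $\Psi(u)=\frac12\langle u,Qu\rangle$ with $Q$ symmetric and its spectrum in $[\mu,1]$, and $\gamma=\sqrt\mu$. Put $s=\sigma\sqrt{\mu\Delta/E}$.
\item[(b)] $\inf\Psi=0$, $|\nabla\Psi|^2\ge2\mu\Psi$ and $\gamma=1$. Put $s=\sigma(\Delta/eE)^{C_0/\mu}$, where $C_0$ is a sufficiently large absolute constant.
\end{enumerate}
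Then there is $N\le C(\mu\eta)^{-1}\log(eE/\Delta)$ such that
\[
\P\Bigl(\cE(z_0)\le E\ \text{ and }\ \sup_{n\ge N}\Phi(u_n)>\inf\Phi+\Delta\Bigr)
\le C\Lambda\Bigl(\frac{\sqrt\delta}{s}\Bigr)\Bigl(\frac{B\log(eE/\Delta)}{\mu s}\Bigr)^{3/2}.
\]
\end{theorem}

\subsection{Illustration}

The number of steps is of the order that gradient descent with learning rate $\eta$ would need if $W$ were absent. Take $\rho\propto e^{-|z-z_*|/\sigma}$, with its radius $d\sigma$ comparable to the distance from $z_*$ to the minimizer. Then $E$ is of order $d^2\sigma^2$. In case (a), with $\mu$ fixed, the bound is small as soon as $\Delta$ exceeds
\[
d^2(B^3\delta)^{2/5}
\]
by a logarithmic factor. In the first example of subsection \ref{ss:ill}, the final loss of HB therefore tends to the optimum as $\delta\to0$, while that of gradient flow can remain of order $B^2$.

\section{The Gradient Flow Limit}\label{sec:mass}

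\subsection{Main Result}

In the time variable $t=n\eta$, HB approximates $m\ddot u+\dot u+\nabla\Phi(u)=0$. For fixed $\lambda$ the mass is of the order of $h$, which is why a gradient flow appears in \cite{ks}. We now let the mass and the perturbation vanish together. The proof is in Appendix D.

\begin{theorem}\label{thm:mass}
Fix $d\ge2$ and a density $\rho$ as in Assumption \ref{ass}. Let $\delta\to0$ along a sequence, with $B=1$ and $L=1/\delta$. Let $h$ and $\lambda$ depend on $\delta$, with $\eta L\le1$ and $m\to0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\Psi$ and every family $W=W_\delta$ satisfying Assumption \ref{ass}, and every $t_*>0$,
\[
\max_{n\eta\le t_*}|u_n-U(n\eta)|\to0\quad\text{in probability},
\]
where $\dot U=-\nabla\Psi(U)$ and $U(0)=u_0$.
\item[(ii)] $m\log(1/\delta)\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Intuition}

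On the invariant manifold of \cite{ks} the velocity is a function of the position, so nothing is left to average over. The clean orbit approaches this manifold at the rate $\lambda^n\approx e^{-t/m}$. Averaging persists while the remaining spread of velocities exceeds a suitable power of $\delta$, that is, for a time of order $m\log(1/\delta)$. Robustness to arbitrary perturbations thus comes from the transient phase, and it is lost at the rate at which the manifold attracts.

\section{Conclusion}\label{sec:conc}

Gradient descent is stable under perturbations whose gradient is small. With enough inertia and a random start, HB needs only that $B^3\delta$ be small, and it fails with the sharp probability $\sqrt{B^3\delta}$, up to logarithms. We do not know whether the logarithms can be removed, whether the exponent $2/5$ in section \ref{sec:global} is optimal, or whether the tolerance in Theorem \ref{thm:global}(b) can be made polynomial in $\mu$.

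\appendix

\section*{Appendix A}

The map \eqref{eq:phase} is the scaling $p\mapsto\lambda p$ followed by two shears. It is therefore a $C^1$ diffeomorphism with Jacobian determinant $\lambda^d$. Since $\lambda\ge e^{-2k\gamma}$, the maps $S$ and $S^{-1}$ have Lipschitz constants at most $e^{2k}$ and $e^{2k\Omega}$. As $\rho_n=\lambda^{-dn}\rho\circ S^{-n}$,
\begin{equation}\label{eq:loglip}
\log\rho_n\ \text{is $e^{2\Omega kn}/\sigma$-Lipschitz.}
\end{equation}
Theorem \ref{thm:main} rests on the next three statements, whose proofs follow it.

\begin{lemma}\label{lem:dev}
Let $k\le1$, fix $a\geq 0$, and put $\tilde z_n=S^{n-a}z_a$ for $n\ge a$. Then
\[
|z_n-\tilde z_n|\le4e^{2k(n-a)}\max_{a\le j\le n}|I_j-I_a|.
\]
\end{lemma}

\begin{lemma}\label{lem:dom}
If $|\log\rho_n(z_n)-\log\rho_n(\bar z_n)|\le1$ on an event $A$, then $\E[f(z_n)\one_A]\le e\int f\rho_n$ for all measurable $f\ge0$.
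\end{lemma}

\begin{proposition}\label{prop}
Suppose Assumption \ref{ass} holds, that
\[
\sqrt\delta\le s\le B/\max\{1,\gamma,\sqrt{dh}\,L\},
\]
and that $\log\rho_n$ is $1/s$-Lipschitz for $n\le N$. Let $\nu\in\{0,\dots,N\}$ be a random index such that
\begin{equation}\label{eq:dom}
\E[f(z_n)\one_{n<\nu}]\le e\int f\rho_n\qquad\text{for all $n$ and all measurable $f\ge0$.}
\end{equation}
Then, with $T=Nk$,
\[
\E\max_{n\le\nu}|I_n|^{3/2}\le C\Lambda(\sqrt\delta/s)\,(BT+s)^{3/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $s$ by $\sqrt\delta/s=e^{2\Omega T}\varepsilon$. If this number exceeds $1$, so does the right side of \eqref{eq:main}. Otherwise $s$ meets the conditions of Proposition \ref{prop}, by \eqref{eq:loglip} and $\sigma\Omega\le B$.

Put $\iota=\frac14re^{-4\Omega T}$. Let $\nu$ be the first $n\le N$ with $|I_n|>\iota$, and $\nu=N$ if there is none. Whenever $\max_{j\le n}|I_j|\le\iota$, Lemma \ref{lem:dev} gives $|z_n-\bar z_n|\le re^{-2\Omega T}$. Since $r\le\sigma$, \eqref{eq:loglip} and Lemma \ref{lem:dom} yield \eqref{eq:dom}. For the same reason, the event in \eqref{eq:main} forces $|I_\nu|>\iota$. By Markov's inequality its probability is at most
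\[
C\Lambda(e^{2\Omega T}\varepsilon)\bigl((BT+s)/\iota\bigr)^{3/2}.
\]
Now use $\Lambda(e^{2\Omega T}\varepsilon)\le e^{2\Omega T}\Lambda(\varepsilon)$ and $BT+s\le e^{\Omega T}B/\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Let $\omega$ be the maximum in the statement, $Y_j=|u_j-\tilde u_j|$ and $Q_j=|p_j-\tilde p_j|$. For $a\le j\le n$,
\[
p_j-\tilde p_j=-\sum_{a\le l<j}\lambda^{j-1-l}\bigl[I_{l+1}-I_l+k(\nabla\Psi(u_l)-\nabla\Psi(\tilde u_l))\bigr].
\]
The weights are monotone and lie in $[0,1]$, so summation by parts gives $Q_j\le2\omega+k\sum_{l<j}Y_l$. Also $Y_j\le Q_j+k\sum_{l<j}Q_l$. Hence $Y_j+Q_j\le4\omega+2k\sum_{l<j}(Y_l+Q_l)$, and Gr\"onwall's lemma applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
On $A$ we have $\rho(z_0)=\lambda^{dn}\rho_n(\bar z_n)\le e\lambda^{dn}\rho_n(z_n)$. Multiply by $f(z_n)$, integrate over $z_0$, and substitute $dz_n=\lambda^{dn}dz_0$.
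\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Measure the loss in units of $s^2$, position in units of $s^2/B$, momentum in units of $s$ and time in units of $s/B$. This preserves the form of \eqref{eq:phase} and reduces the claim to the case
\[
s=B=1,\qquad\delta\le1,\qquad\gamma\le1,\qquad k\sqrt d\,L\le1,\qquad|\nabla^2\Psi|\le1,
\]
with each $\log\rho_n$ being $1$-Lipschitz. The rescaled $k$ may exceed $1$, but Lemma \ref{lem:dev} will only be used when it does not. For $i\ge0$ put
\[
r_i=2^{-i}\delta,\qquad\tau_i=(r_i^2/\delta)^{1/3},\qquad\cL=\log(e/\delta),\qquad\cL_i=(1+i)\cL.
\]
Then $\tau_i^3\le r_i\le\tau_i\le1$ and $1+\log(\tau_i/r_i)\le C\cL_i$.

\medskip\noindent\emph{Step 1: decomposition into scales.}
Let $\sG_rf=\E_\xi f(\cdot+r\xi)$, where $\xi$ is a standard Gaussian vector in $\R^d$. Define
\[
V_0=\sG_{\sqrt3r_0}W,\qquad V_i=(\sG_{\sqrt3r_i}-\sG_{\sqrt{15}r_i})W\quad(i\ge1),\qquad W_i=\sG_{r_i}V_i.
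\]
Then $W_0+\dots+W_i=\sG_{2r_i}W$, so $\nabla W=\sum_i\nabla W_i$. We claim that, for all $y\in\R^d$ and $n\le N$,
\begin{equation}\label{eq:V}
|\nabla V_i|\le2,\qquad k|\nabla V_i|^2\le12r_i,\qquad\|V_i(\bar u_n+y)\|_2\le12r_i.
\end{equation}
The first bound is clear. The second follows from $|\nabla V_i|\le6\sqrt d\,Lr_i$ when $i\ge1$, and from $|\nabla W|^2\le2L(W+\delta)\le4L\delta$ when $i=0$.

The third bound is clear for $i=0$. For $i\ge1$ we may take $y=0$, since translates of $W$ obey the same hypotheses. Let $\psi=\sqrt{\rho_n}$, so that $|\nabla\psi|\le\psi/2$, and let $\Theta$ denote translation by $r\xi$ in the variable $u$. For $f\in H^1(\R^{2d})$,
\[
\E_\xi\|\Theta f-f\|_{L^2}^2\le r^2\,\E_\xi\|\xi\cdot\nabla_uf\|_{L^2}^2=r^2\|\nabla_uf\|_{L^2}^2.
\]
Apply this to both terms on the right of
\[
\psi(\Theta W-W)=[\Theta(\psi W)-\psi W]-(\Theta W)(\Theta\psi-\psi).
\]
With Jensen's inequality we get $\|\psi(\sG_rW-W)\|_{L^2}\le r(1+\delta/2)+r\delta/2\le2r$. This proves \eqref{eq:V}.

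\medskip\noindent\emph{Step 2: decorrelation along the clean orbit.}
Write $V=V_i(\cdot+y)$. Let $n<n'\le N$ with $t=k(n'-n)\le1$. We claim that
\begin{equation}\label{eq:corr}
\bigl|\E[\nabla V(\bar u_n)\cdot\nabla V(\bar u_{n'})]\bigr|\le C\bigl(\min\{1,r_i/t\}+t^2\bigr).
\end{equation}
Regard the later clean states as functions of $\bar z_n=(u,p)$. The matrices $M_j=\partial_p\bar u_{n+j}$ and $P_j=\partial_p\bar p_{n+j}$ satisfy
\[
M_j=k\sum_{l=1}^jP_l,\qquad P_j=\lambda^j\mathrm{Id}-k\sum_{l<j}\lambda^{j-1-l}\nabla^2\Psi(\bar u_{n+l})M_l.
\]
For $j\le n'-n$ the Lipschitz bound on $S$ gives $|P_j|\le e^2$. Hence $|M_j|\le e^2t$, and
\[
|M_{n'-n}-t'\,\mathrm{Id}|\le e^2t^3,\qquad t':=k\sum_{l=1}^{n'-n}\lambda^l\ge e^{-2}t.
\]
Since $\nabla V(u)$ does not depend on $p$, integration by parts in $p$ gives
\[
\E\bigl[\nabla V(\bar u_n)\cdot M_{n'-n}^{\top}\nabla V(\bar u_{n'})\bigr]
=-\E\bigl[V(\bar u_{n'})\,\nabla V(\bar u_n)\cdot\nabla_p\log\rho_n(\bar z_n)\bigr].
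\]
By \eqref{eq:V} the right side is at most $Cr_i$ in modulus. Dividing by $t'$, and recalling $|\nabla V|\le2$, we obtain \eqref{eq:corr}.

\medskip\noindent\emph{Step 3: a maximal inequality on short windows.}
A \emph{window} is a dyadic block of integers $J=\{a,\dots,b-1\}$, and its length is $|J|=k(b-a)$. Call $J$ \emph{$i$-short} if it is a single step or $|J|\le\tau_i$. For such $J$, we use \eqref{eq:V} on the diagonal and \eqref{eq:corr} off it to find
\begin{equation}\label{eq:second}
\begin{split}
\E\Bigl|k\sum_{j\in J,\ j<N}\nabla V_i(\bar u_j+y)\Bigr|^2
&\le C|J|\Bigl(r_i+\int_0^{\tau_i}\min\{1,r_i/t\}\,dt+\tau_i^3\Bigr)\\
&\le C\cL_i\,r_i|J|.
\end{split}
\end{equation}
Suppose $a<N$. For $z\in\R^{2d}$ let $\tilde z_j=S^{j-a}z$, and put
\[
\sm_{i,J}(z,y)=\max_{a\le n\le b\wedge N}\Bigl|k\sum_{a\le j<n}\nabla V_i(\tilde u_j+y)\Bigr|.
\]
Each range $\{a,\dots,n-1\}$ is a disjoint union of windows of distinct lengths. Those shorter than $r_i$ contribute at most $2\min\{2r_i,|J|\}\le4\sqrt{r_i|J|}$ in total. There are at most $C\cL_i$ other lengths. For each of them, bound the squared maximum over subwindows by the sum of squares and apply \eqref{eq:second}. This gives, for every $y$,
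\[
\int\sm_{i,J}(z,y)^2\rho_a(z)\,dz\le C\cL_i^3\,r_i|J|.
\]
Define
\[
\sM_{i,J}=4\,\one_{a<\nu}\bigl(\E_\xi\,\sm_{i,J}(z_a,r_i\xi)^2\bigr)^{1/2}
\]
if $J$ is $i$-short and $a<N$, and $\sM_{i,J}=0$ otherwise. By \eqref{eq:dom},
\begin{equation}\label{eq:M}
\|\sM_{i,J}\|_2\le C\cL_i^{3/2}\sqrt{r_i|J|}.
\end{equation}

\medskip\noindent\emph{Step 4: transfer to the true orbit.}
Let
\[
\omega(J)=\max_{a\le n\le b}|I_{n\wedge\nu}-I_{a\wedge\nu}|\le|J|,
\]
and define $\omega_i(J)$ likewise with $W_i$ in place of $W$ in \eqref{eq:impulse}. Call $J$ \emph{$i$-good} if it is a single step, or if $|J|\le\tau_i$ and $30|J|\,\omega(J)\le r_i$. Otherwise call it \emph{$i$-bad}. We claim that
\begin{equation}\label{eq:good}
\omega_i(J)\le\sM_{i,J}\qquad\text{whenever $J$ is $i$-good.}
\end{equation}
As in \cite{davie,cg}, we treat the true path as a slowly varying translate of a reference path. The translate is removed by a Gaussian change of measure, as in dimension-free Harnack inequalities \cite{fywang}.

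We may assume $a<\nu$. Fix $a<n\le b\wedge\nu$, and let $\tilde z_j=S^{j-a}z_a$ and $y_j=u_j-\tilde u_j$ for $a\le j<n$. Then $y_a=0$. For $j>a$, Lemma \ref{lem:dev} and $4e^2<30$ give $|y_j-y_{j-1}|=k|p_j-\tilde p_j|\le30k\,\omega(J)$. So the total variation of $(y_j)$ is at most $r_i$.

Put $D_y(\xi)=\exp(y\cdot\xi/r_i-|y|^2/2r_i^2)$. Then
\[
\nabla W_i(u_j)=\E_\xi\bigl[\nabla V_i(\tilde u_j+r_i\xi)\,D_{y_j}(\xi)\bigr].
\]
For $|y|\le r_i$ and a unit vector $v$, direct calculation gives
\[
\E_\xi D_y^2=e^{|y|^2/r_i^2}\le e,\qquad
\E_\xi(v\cdot\nabla_yD_y)^2=\frac{e^{|y|^2/r_i^2}}{r_i^2}\Bigl(1+\frac{(v\cdot y)^2}{r_i^2}\Bigr)\le\frac{2e}{r_i^2}.
\]
Summation by parts, followed by the Cauchy--Schwarz inequality in $\xi$, now yields
\begin{align*}
\Bigl|k\sum_{a\le j<n}\nabla W_i(u_j)\Bigr|
&\le\E_\xi\Bigl[\sm_{i,J}(z_a,r_i\xi)\Bigl(D_{y_{n-1}}+\sum_{a<j<n}|D_{y_j}-D_{y_{j-1}}|\Bigr)\Bigr]\\
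&\le(\sqrt e+\sqrt{2e})\bigl(\E_\xi\,\sm_{i,J}(z_a,r_i\xi)^2\bigr)^{1/2}.
\end{align*}
Since $\sqrt e+\sqrt{2e}<4$, this proves \eqref{eq:good}.

\medskip\noindent\emph{Step 5: closing the estimate.}
Let $J^*$ be the smallest window which contains $\{0,\dots,N-1\}$, has at least two steps, and has length greater than $1$. Then $|J^*|\le2\max\{T,1\}$. Fix a window $J\subseteq J^*$. For each $i$, partition $J$ into its maximal $i$-good subwindows. Each of these either equals $J$ or has an $i$-bad parent, the parent being the window of twice the length that contains it. We have $\omega\le\sum_i\omega_i$, and each $\omega_i$ is subadditive over partitions. So \eqref{eq:good} gives $\omega(J)\le X(J)+Y(J)$, where
\[
X(J)=\sum_i\sM_{i,J},\qquad Y(J)=\sum_i\sum_{J'\subsetneq J}\sM_{i,J'}\,\one\{\text{the parent of $J'$ is $i$-bad}\}.
\]
By \eqref{eq:M}, $\|X(J)\|_2^2\le C\cL^3\delta|J|$, and the numbers
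\[
g=\max_{J\subseteq J^*}\frac{\|Y(J)\|_{3/2}}{|J|},\qquad G=\cL^3+g^{3/2}\delta^{-1/2}
\]
are finite. If $|J|\le\tau_i$ and $J$ is $i$-bad, then $X(J)$ or $Y(J)$ exceeds $r_i/(60|J|)$. Markov's inequality and $r_i\le\delta$ give
\begin{equation}\label{eq:bad}
\P(J\text{ is $i$-bad})\le C|J|^3\Bigl(\frac{\cL^3\delta}{r_i^2}+\frac{g^{3/2}}{r_i^{3/2}}\Bigr)\le\frac{CG\delta|J|^3}{r_i^2}.
\end{equation}
The last bound also holds when $|J|>\tau_i$, because then $\delta|J|^3>r_i^2$.

By H\"older's inequality with $\frac23=\frac12+\frac16$, together with \eqref{eq:M} and \eqref{eq:bad}, the term of $Y(J)$ indexed by $(i,J')$ has $L^{3/2}$ norm at most
\[
C\cL_i^{3/2}(r_i|J'|)^{1/2}\Bigl(\frac{G\delta|J'|^3}{r_i^2}\Bigr)^{1/6}=C\cL_i^{3/2}(G\delta r_i)^{1/6}\,|J'|.
\]
Since $\omega$ is bounded by the length of the window, this term vanishes unless $J'$ is a single step or
\[
\min\{\tau_i/2,\sqrt{r_i/120}\}\le|J'|\le\tau_i.
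\]
As $\tau_i/\sqrt{r_i}\le\delta^{-1/6}$, at most $C\cL$ lengths contribute for each $i$. The subwindows of any one length have total length $|J|$. Summing over $i$, we obtain
\[
g\le C\cL^{5/2}G^{1/6}\delta^{1/3},\qquad\text{and so}\qquad G\le\cL^3+C\cL^{15/4}G^{1/4}.
\]
Hence $G\le C\cL^5$. Finally, $J^*$ is not $i$-short for any $i$, so $X(J^*)=0$ and
\[
\E\max_{n\le\nu}|I_n|^{3/2}=\E\,\omega(J^*)^{3/2}\le g^{3/2}|J^*|^{3/2}\le C\cL^5\sqrt\delta\,(T+1)^{3/2}.\qedhere
\]
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $o(1)$ refers to $\delta\to0$ with $\kappa$ fixed, uniformly in all other choices.

\medskip\noindent\emph{Step 1: the perturbation.}
Let $K$ be the largest power of two with $K\le B^2/4$. The Rudin--Shapiro construction \cite{rudin} gives signs $\epsilon_j=\pm1$ such that $|\sum_{j<K}\epsilon_j\zeta^j|\le\sqrt{2K}$ whenever $|\zeta|=1$. Put
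\[
\ell=\frac{\delta}{\sqrt{2K}},\qquad W(x,y)=\ell\sum_{j=0}^{K-1}\epsilon_j\cos\Bigl(\frac{y+jx/K}{\ell}\Bigr),\qquad\alpha=K\sqrt\ell.
\]
Then $|W|\le\delta$ and $|\partial_yW|\le\sqrt{2K}$. Bernstein's inequality gives $|\partial_xW|\le\sqrt{2K}$, so $|\nabla W|\le B$. Moreover $\alpha$ is comparable to $\sqrt{B^3\delta}\le\delta^{3\kappa/2}$.

We work with the equation $\dot u=p$, $\dot p=-\gamma p-\nabla\Phi(u)$. We will find a bounded set of initial states, of probability at least $c\alpha$, on which $|p(1)-\bar p(1)|\ge0.04$. This suffices, because \eqref{eq:phase} converges to this equation as $h\to0$, uniformly on bounded sets of initial states.

\medskip\noindent\emph{Step 2: coordinates along one groove.}
Fix $a\in\{0,\dots,K-1\}$. Let $b=\sqrt{1+a^2/K^2}$, $e_1=(a/K,1)/b$ and $e_2=(1,-a/K)/b$. Let $\theta_*$ be any minimizer of $\epsilon_a\cos(b\,\cdot)$, and write
\[
u=\ell(\theta_*+\theta)e_1+bK\ell\,\phi\,e_2,\qquad p=\sqrt\ell\,v\,e_1+Pe_2.
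\]
Then $W=\ell w$, where
\[
w=\sum_j\epsilon_j\cos\bigl(b_j(\theta_*+\theta)+(j-a)\phi\bigr),\qquad b_j=(j/K,1)\cdot e_1.
\]
The $b_j$ are bounded, and the mean of $w$ over $\phi$ is $-\cos b\theta$. Introduce the Poisson bracket and Hamiltonians
\[
\{f,g\}=f_\theta g_v-f_vg_\theta+\frac{\sqrt\ell}{bK}(f_\phi g_P-f_Pg_\phi),\qquad
H_0=\frac{\alpha P^2}{2\ell},\qquad H_1=\frac{v^2}2-\frac{\theta}{10b}+w.
\]
Note that $\{f,H_0\}=\cD f:=(P/b)f_\phi$. The equations of motion say that, for any function $f(\theta,v,\phi,P)$,
\begin{equation}\label{eq:motion}
\dot f=\ell^{-1/2}\{f,\alpha^{-1}H_0+H_1\}-\gamma vf_v-\Bigl(\gamma P+\frac a{10bK}\Bigr)f_P.
\end{equation}
We consider the region $\cR=\{|b\theta|\le\pi/2,\ |v|\le2,\ \frac14\le P\le3\}$.

\medskip\noindent\emph{Step 3: an approximate integral.}
Consider trigonometric polynomials in $\phi$ of degree $O(K)$, whose coefficients are smooth functions of $(\theta,v,P)$. Such a function is of \emph{type I} if, for each $q$, the largest $C^q(\cR)$ norm of a coefficient is bounded by a power of $\log(1/\delta)$. It is of \emph{type II} if the sum of these norms is so bounded. Then $H_1$ is of type I, and we have three rules.
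\begin{itemize}
\item The bracket of a type II function with a function of either type has the type of the latter. This is Young's convolution inequality, since $K^{-1}\partial_\phi$ multiplies the coefficients by bounded factors.
\item The mean over $\phi$ of a type I function is of type II.
\item If $f$ is of type I with mean zero, then the mean zero solution $\cD^{-1}f$ is of type II. This is because $\sum_{0<|n|\le CK}1/|n|=O(\log(1/\delta))$.
\end{itemize}

We use a Lie transform \cite{deprit} in a formal parameter $\beta$, keeping the bracket fixed. Write $\mathrm{ad}_\chi f=\{f,\chi\}$. We seek $\chi=\sum_{j\ge1}\beta^j\chi_j$ and $Z=\sum_{j\ge0}\beta^jZ_j$, with $Z$ independent of $\phi$, such that
\[
e^{\mathrm{ad}_\chi}(H_0+\beta H_1)=H_0+\beta Z.
\]
At order $\beta^j$ this reads $R_j-\cD\chi_j=Z_{j-1}$, where $R_1=H_1$. For $j>1$, $R_j$ is a finite linear combination of iterated brackets of $H_1$, or of some $\cD\chi_l$ with $l<j$, with $\chi_1,\dots,\chi_{j-1}$. Take $Z_{j-1}$ to be the mean of $R_j$, and $\chi_j=\cD^{-1}(R_j-Z_{j-1})$. By induction, $R_j$ and $\cD\chi_j$ are of type I, while $\chi_j$ and $Z_{j-1}$ are of type II.

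The coefficients $F_j$ of $e^{-\mathrm{ad}_\chi}Z$ are therefore of type II, and
\[
F_0=Z_0=\frac{v^2}2-\frac\theta{10b}-\cos b\theta.
\]
The map $e^{\mathrm{ad}_\chi}$ preserves brackets and $\{Z,H_0+\beta Z\}=0$. Hence $\cD F_0=0$ and $\cD F_{j+1}=-\{F_j,H_1\}$. Fix an integer $M>2/\kappa$ and put $F=\sum_{j\le M}\alpha^jF_j$. Then $F=F_0+o(1)$ on $\cR$, together with its derivatives in $v$ and $P$, and
\[
\{F,\alpha^{-1}H_0+H_1\}=\alpha^M\{F_M,H_1\}.
\]
The last bracket is of type I, so it is bounded by $K$ times a power of $\log(1/\delta)$. Since $K\ell^{-1/2}\le C\delta^{-4/3}$ and $\alpha^M=O(\delta^3)$, \eqref{eq:motion} shows that on $\cR$
\begin{equation}\label{eq:Fdot}
\dot F=-\gamma v^2+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: capture.}
Start from a state with
\begin{equation}\label{eq:start}
|b\theta|\le\tfrac12,\qquad|v|\le\tfrac12,\qquad1\le P\le2.
\end{equation}
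Initially $F_0\le\frac18+\frac1{20}-\cos\frac12<-0.7$. On the faces $|b\theta|=\pi/2$ and $|v|=2$ of $\cR$ we have $F_0>-0.2$. By \eqref{eq:Fdot} the orbit cannot first leave $\cR$ through these faces during $[0,1]$.

For the other two faces let $\varrho=(|p|^2+2W)^{1/2}$, which equals $P+o(1)$ on $\cR$. We have $\varrho\dot\varrho=-\gamma|p|^2-p\cdot\nabla\Psi$, so
\[
-\varrho-0.1-o(1)\le\dot\varrho\le0.1+o(1).
\]
Thus $P$ stays between $e^{-1}-0.1-o(1)>\frac14$ and $2.1+o(1)$. The orbit therefore remains in $\cR$ up to time $1$, and $p(1)\cdot e_1=o(1)$. In contrast, the clean orbit has
\[
\bar p(1)\cdot e_1=\frac{1-e^{-\gamma}}{10b\gamma}+o(1)\ge0.044+o(1).
\]

\medskip\noindent\emph{Step 5: counting.}
As $\theta_*$ varies, the positions in the unit disk which satisfy \eqref{eq:start} have area $\frac12+o(1)$. The momenta fill a rectangle of area $\sqrt\ell$, lying within an angle $\alpha/(2K)$ of $e_2$. For different $a$ the directions $e_2$ differ by at least $1/(2K)$, so the $K$ rectangles are disjoint. The resulting set of states has volume at least $cK\sqrt\ell=c\alpha$, and $\rho\ge c$ on it.
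\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem \ref{thm:global}]
The hypothesis on $h$ says $k(1+L)\le\gamma\le1$. By \eqref{eq:phase} and Taylor's theorem,
\[
\Phi(u_{n+1})\le\Phi(u_n)+(\lambda p_n-p_{n+1})\cdot p_{n+1}+\tfrac12h(1+L)|p_{n+1}|^2.
\]
So the energy $H_n=\Phi(u_n)+\frac\lambda2|p_n|^2$ satisfies
\begin{equation}\label{eq:energy}
H_{n+1}\le H_n-\tfrac12(1-\lambda)|p_{n+1}|^2.
\end{equation}
The same holds for the clean energy $\bar H_n=\Psi(\bar u_n)+\frac\lambda2|\bar p_n|^2$.

Let $\|z\|^2=\langle u,Qu\rangle+|p|^2$ in case (a), and $\|z\|=|z|$ in case (b). In both cases
\begin{equation}\label{eq:tri}
\cE(z)\le2\cE(z')+\|z-z'\|^2;
\end{equation}
in case (b) this uses $|\nabla\Psi|^2\le2\Psi$. For $n\ge N$ it follows that
\[
\Phi(u_n)-\inf\Phi\le2\delta+2\cE(\bar z_N)+\|z_N-\bar z_N\|^2.
\]
It is thus enough to ensure $\cE(\bar z_N)\le\Delta/8$ and $\|z_N-\bar z_N\|^2\le\Delta/4$.

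In both cases $s\le\sqrt{\Delta/d}\le B/\sqrt d$, while $\sqrt{dh}\,L\le\sqrt d$. So $s$ obeys the upper bound required in Proposition \ref{prop}. We may also assume $\sqrt\delta\le cs$, since otherwise the asserted bound exceeds $1$.

\medskip\noindent\emph{Case (a).}
On the plane belonging to an eigenvalue $q$ of $Q$, the map $S$ is linear with determinant $\lambda$. It therefore multiplies the quadratic form
\[
k^{-1}\det(Sz,z)=qu^2+(\gamma-kq)up+\lambda p^2
\]
by $\lambda$. Since $0\le\gamma-kq\le\sqrt q$ and $\lambda\ge\frac12$, this form is comparable to $qu^2+p^2$. Hence
\[
\|S^nz\|\le C\lambda^{n/2}\|z\|\qquad\text{for all }n\in\mathbb Z.
\]
Let $N$ be the least integer with $\lambda^N\le c\Delta/E$, for a small $c$. Then $\cE(\bar z_N)\le\Delta/8$ whenever $\cE(z_0)\le E$. Also $T\le C\mu^{-1/2}\log(eE/\Delta)$, which gives the stated bound on $N=T/(\gamma\eta)$. Since $\sqrt\mu\,|z|\le\|z\|\le|z|$, the function $\log\rho_n$ is $C/s$-Lipschitz in both norms for $n\le N$.

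Summation by parts gives
\[
z_n-\bar z_n=-\frac1\lambda\Bigl[S(0,I_n)+\sum_{j=1}^{n-1}S^{n-j}(S-\mathrm{Id})(0,I_j)\Bigr].
\]
As $\|(S-\mathrm{Id})(0,v)\|\le2k|v|$ and $k/(1-\lambda)=\mu^{-1/2}$, we get
\[
\|z_n-\bar z_n\|\le C\mu^{-1/2}\max_{j\le n}|I_j|.
\]
Define $\nu$ as in the proof of Theorem \ref{thm:main}, with $\iota=c\sqrt\mu\,s$. For small $c$, Lemma \ref{lem:dom} gives \eqref{eq:dom}, and $\|z_N-\bar z_N\|^2\le\Delta/4$ unless $|I_\nu|>\iota$. Proposition \ref{prop}, applied with $s/C$, and Markov's inequality finish this case.

\medskip\noindent\emph{Case (b).}
Here $1-\lambda=k=\eta$, and $w_n=\bar u_n+\lambda\bar p_n$ satisfies $w_{n+1}=w_n-k\nabla\Psi(\bar u_n)$. Therefore
\begin{align*}
\Psi(w_{n+1})&\le\Psi(w_n)-\tfrac k2|\nabla\Psi(w_n)|^2+\tfrac k2|\nabla\Psi(w_n)-\nabla\Psi(\bar u_n)|^2\\
&\le(1-k\mu)\Psi(w_n)+\tfrac k2|\bar p_n|^2.
\end{align*}
Put $A_n=\Psi(w_n)+2\bar H_n+k|\bar p_n|^2$. By \eqref{eq:energy},
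\[
A_{n+1}\le A_n-k\mu\Psi(w_n)-\tfrac k2|\bar p_n|^2.
\]
By \eqref{eq:tri}, $A_n\le5\Psi(w_n)+4|\bar p_n|^2$ and $\cE(\bar z_n)\le A_n\le C\cE(\bar z_n)$. Hence $\cE(\bar z_n)\le Ce^{-\mu kn/8}\cE(z_0)$. We can thus choose $N$, with $T\le C\mu^{-1}\log(eE/\Delta)$, so that $\cE(\bar z_N)\le\Delta/8$ whenever $\cE(z_0)\le E$.

For large $C_0$ we have $e^{2T}s\le\min\{\sigma e^{-4T},\sqrt\Delta/2\}$. Define $\nu$ with $\iota=s/4$. By \eqref{eq:loglip} and Lemmas \ref{lem:dev} and \ref{lem:dom}, the hypotheses of Proposition \ref{prop} hold, and $|z_N-\bar z_N|^2\le\Delta/4$ unless $|I_\nu|>\iota$. Markov's inequality completes the proof.
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Theorem \ref{thm:mass}]
\emph{(ii) implies (i).}
Apply Theorem \ref{thm:main} with $N=\lfloor t_*/\eta\rfloor$ and with $1/\Omega$ in place of both $\sigma$ and $r$. This is allowed for small $\delta$, because $\Omega\to\infty$. Since $k=\gamma\eta\le\gamma\delta$, we have
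\[
\Omega T\le2t_*/m,\qquad\varepsilon\le(2+\sqrt d)\sqrt{\delta/m}.
\]
By (ii) the right side of \eqref{eq:main} is at most $\delta^{1/2-o(1)}$. So $\max_{n\le N}|u_n-\bar u_n|\to0$ in probability.

Now fix $z_0$ and put $w_n=\bar u_n+\lambda\bar p_n/\gamma$. Then
\[
w_{n+1}=w_n-\eta\nabla\Psi(\bar u_n),\qquad|\bar p_n|\le|p_0|+\gamma^{-1}\max_{j<n}|\nabla\Psi(\bar u_j)|.
\]
Up to and including the first $n\le N$ with $|\bar u_n-U(n\eta)|>1$, we therefore have $|w_n-\bar u_n|=O(\sqrt m)$. On this range $w_n$ is Euler's scheme for $U$, with errors $O(\sqrt m)$ in the initial value and in the vector field. Gr\"onwall's lemma gives $|\bar u_n-U(n\eta)|=O(\sqrt m+\eta)$, with constants depending on $z_0$, $\Psi$ and $t_*$. For small $\delta$ there is thus no such first $n$, and (i) follows.

\medskip\noindent\emph{(i) implies (ii).}
Suppose $m\log(1/\delta)\le M$ along a subsequence. Let $x,y$ be the first two coordinates. Choose a smooth $\varphi:\R\to[0,1]$ which vanishes for $x\le0$ and equals $1$ for $x\ge1$. Choose a smooth $\chi$ which is constant on $[-\frac14,\frac14]$, with $\chi(y)-y$ of period $1$. Put
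\[
\Psi=-x-c\,\varphi(x)\sin y,\qquad\Phi=-x-c\,\varphi(x)\sin\bigl(\delta\chi(y/\delta)\bigr).
\]
For small $c$, Assumption \ref{ass} holds with $B=1$ and $L=1/\delta$, and both $-\partial_x\Psi$ and $-\partial_x\Phi$ lie in $[\frac12,\frac32]$.

Let $p^y$ be the second component of $p$, and put $y_\infty=y_0+\lambda p_0^y/\gamma$. Consider the event
\[
-3M-2\le x_0\le-3M-1,\qquad|y_0|\le\tfrac12,\qquad|p_0|\le1,\qquad\mathrm{dist}(y_\infty,\delta\mathbb Z)\le\delta/8.
\]
For each $p_0$ the admissible $y_0$ have measure $\frac14+o(1)$. Since $\rho$ is positive and continuous, the probability of this event is bounded below.

We claim that on this event $\partial_y\Phi(u_n)=0$ for all $n$. If this holds at all steps before $n$, then $y_n=y_\infty-\lambda^{n+1}p_0^y/\gamma$. When $n\eta\le2M$ we have $x_n\le x_0+\gamma^{-1}+\frac32n\eta\le0$, so $\varphi(x_n)=0$. When $n\eta>2M$ we have $\lambda^n\le e^{-n\eta/m}\le\delta^2$. Then $y_n$ is within $\delta/4$ of $\delta\mathbb Z$, and $\chi'(y_n/\delta)=0$. The claim follows by induction.

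Hence $|y_n|\le\frac12+\sqrt m$ for all $n$. The gradient flow of $\Psi$, however, has $\dot x\ge\frac12$ and $\dot y=c\,\varphi(x)\cos y$. Its second coordinate exceeds $1$ from some time onward, and this time depends only on $M$ and $c$. Thus (i) fails.
\end{proof}

\begin{thebibliography}{99}
\bibitem{acj} R.~Abeyaratne, C.~Chu and R.~D. James. Kinetics of materials with wiggly energies. \emph{Philos. Mag. A} 73, 1996.
\bibitem{abz} N.~Ansini, A.~Braides and J.~Zimmer. Minimising movements for oscillating energies: the critical regime. arXiv:1605.01885.
\bibitem{agr} H.~Attouch, X.~Goudou and P.~Redont. The heavy ball with friction method, I. \emph{Commun. Contemp. Math.} 2, 2000.
\bibitem{belloni} A.~Belloni, T.~Liang, H.~Narayanan and A.~Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. \emph{COLT}, 2015.
\bibitem{cg} R.~Catellier and M.~Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.} 126, 2016.
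\bibitem{cs} M.~D. Cattaneo and B.~Shigida. Modified loss of momentum gradient descent: fine-grained analysis. arXiv:2509.08483.
\bibitem{cj} N.~Champagnat and P.-E. Jabin. Well-posedness in any dimension for Hamiltonian flows with non BV force terms. arXiv:0904.1119.
\bibitem{chirikov} B.~V. Chirikov. A universal instability of many-dimensional oscillator systems. \emph{Phys. Rep.} 52, 1979.
\bibitem{davie} A.~M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{Int. Math. Res. Not.}, 2007.
\bibitem{deprit} A.~Deprit. Canonical transformations depending on a small parameter. \emph{Celestial Mech.} 1, 1969.
\bibitem{dl} R.~J. DiPerna and P.-L. Lions. Global weak solutions of Vlasov--Maxwell systems. \emph{Comm. Pure Appl. Math.} 42, 1989.
\bibitem{ghosh} A.~Ghosh, H.~Lyu, X.~Zhang and R.~Wang. Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. \emph{ICLR}, 2023.
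\bibitem{glps} F.~Golse, P.-L. Lions, B.~Perthame and R.~Sentis. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.} 76, 1988.
\bibitem{jin} C.~Jin, L.~T. Liu, R.~Ge and M.~I. Jordan. On the local minima of the empirical risk. \emph{NeurIPS}, 2018.
\bibitem{kp} H.~Kesten and G.~C. Papanicolaou. A limit theorem for stochastic acceleration. \emph{Comm. Math. Phys.} 78, 1980.
\bibitem{kly} R.~Kleinberg, Y.~Li and Y.~Yuan. An alternative view: when does SGD escape local minima? \emph{ICML}, 2018.
\bibitem{kongtao} L.~Kong and M.~Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. \emph{NeurIPS}, 2020.
\bibitem{ks} N.~B. Kovachki and A.~M. Stuart. Continuous time analysis of momentum methods. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{menon} G.~Menon. Gradient systems with wiggly energies and related averaging problems. \emph{Arch. Ration. Mech. Anal.} 162, 2002.
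\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem{rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 1959.
\bibitem{fywang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.
\bibitem{marginal} R.~Wang, S.~Malladi, T.~Wang, K.~Lyu and Z.~Li. The marginal value of momentum for small learning rate SGD. arXiv:2307.15196.
\bibitem{zlc} Y.~Zhang, P.~Liang and M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. \emph{COLT}, 2017.
\end{thebibliography}

\end{document}
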